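# Optimal Interleaving and Rate Locking in Unbalanced Convex Two-description Scalar Quantizers at High Resolution

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider fixed-rate two-description scalar quantizers (2DSQ) with convex codecells, whose side quantizers may have different sizes $K_1,K_2$ and different weights. For balanced descriptions, Dumitrescu and Wu showed that the side thresholds can be taken to alternate and that the minimum distortion is convex in the number of codecells. We ask what replaces these facts when balance is dropped. Convexity fails, already for a five-letter source. At high resolution, however, the problem can be solved. For $r$-th power distortion ($r\ge1$), positive weights, and a continuous positive density on a compact interval, we determine the asymptotic minimum distortion. When $K_2/K_1$ has a positive finite limit, the thresholds of optimal quantizers interleave like the steps of a digital straight line, except at a vanishing fraction of places. The limiting distortion is convex and has a corner at every rational ratio $K_2/K_1$.**

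**Two consequences follow under the same assumptions. The limiting ratio selected by Lagrangian minimization is a complete devil's staircase in the ratio of the multipliers. Under a constraint on the total rate, every optimal limiting ratio is rational, whatever the weights, and only finitely many ratios occur over any compact set of positive weights.**

***Index Terms*—Multiple description quantization, index assignment, Lagrangian optimization, rate allocation, Christoffel word.**

## I. Introduction

The design of two-description scalar quantizers was initiated by Vaishampayan [15], who separated it into the choice of an index assignment and the optimization of the thresholds. When the side codecells are convex, an index assignment is the order in which the thresholds of the two side quantizers appear on the line. For a discrete source, the best quantizer of this kind can be computed by the shortest path algorithms of Muresan and Effros [13] and of Dumitrescu and Wu [6].

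Much more is known for balanced descriptions, which have equal rates and equal weights. The thresholds can be taken to alternate [6]. From this Dumitrescu and Wu [7] deduced that the minimum distortion is convex in the number of codecells, so that a Lagrangian multiplier exists for every rate. They also derived a smooth high-resolution formula and used it to guide the search for the multiplier. Optimal convex index assignments were later found for symmetric quantizers with any number of descriptions, and for multiresolution quantizers [8].

This paper asks how the thresholds should interleave when the descriptions are unbalanced, and what becomes of convexity and of the multipliers. To our knowledge these questions have not been treated. We show that convexity can fail at finite rates. At high resolution we identify the optimal interleaving. It is a Christoffel word, and it depends on $K_2/K_1$ but not on the weights, the density or the exponent $r$. Convexity returns in the limit, but smoothness does not. As a result, the best division of a total rate between two channels always locks onto a rational ratio of codebook sizes. In particular, equal rates remain asymptotically optimal for an open set of unequal channels.

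Earlier high-resolution analyses concern balanced scalar quantizers [7], [16] or entropy-coded lattice constructions [5], [14]. In the analysis of [14] the expected distortion depends only on the sum of the side rates, within an admissible range, so no locking appears.

Evenly spaced words and devil's staircases are familiar elsewhere, for instance in queueing [10], in the Frenkel–Kontorova model [1], [2], [11], and in the study of joint spectral radii [12]. We borrow from that literature the plan of uncrossing a configuration with its translates and then estimating over Farey intervals. The usual uncrossing argument needs a cost that is submodular in the positions of the points. Ours is not, because the central partition changes when a threshold of one side quantizer passes a threshold of the other. The main new step is an exchange argument carried out on dual variables.

As in [7], we keep the constraint of convex codecells throughout. It can cost performance [9], and all our optimality claims are within this class.

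Section II formulates the problem and gives the counterexample to convexity. Section III solves the periodic version of the problem, and Section IV describes its value. Section V passes to general densities. Sections VI and VII treat Lagrangian minimization and rate allocation, and Section VIII concludes. The longer proofs are in the appendices.

## II. Problem Formulation and Loss of Convexity

A convex $(K_1,K_2)$-level 2DSQ $\mathbf Q$ has side quantizers $Q_1,Q_2$ defined by $K_1-1$ and $K_2-1$ thresholds, which are allowed to coincide. The central quantizer $Q_0$ uses all these thresholds. Every codecell is reproduced optimally for the distortion $|x-y|^r$, where $r\ge1$. Up to an additive constant, the expected distortion is

$$\bar D(\mathbf Q)=\omega_1D(Q_1)+\omega_2D(Q_2)+\omega_0D(Q_0).$$

Here $\omega_k$, $k=1,2$, is the probability that only description $k$ arrives, and $\omega_0$ is the probability that both arrive. We assume that all three weights are positive. Their common scale is irrelevant. Let $\bar D(K_1,K_2)$ be the minimum of $\bar D(\mathbf Q)$.

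For $\omega_1=\omega_2$ the sequence $\bar D(K,K)$ is convex [7]. This does not extend to unbalanced descriptions.

**Proposition 1.** Let $r=2$, and let the channels be independent with success probabilities $0.9$ and $0.75$. There is a five-letter source for which

$$2\bar D(4,3)>\bar D(3,3)+\bar D(5,3).$$

Hence $(4,3)$ does not minimize $\bar D(K_1,K_2)+\lambda_1K_1+\lambda_2K_2$ for any $\lambda_1,\lambda_2$.

**Proof.** The weights $(\omega_1,\omega_2,\omega_0)$ are proportional to $(3,1,9)$. Give the letters $-3,-1,1,3,4$ the unnormalized masses $H,1,1,H,1$. Call the four possible thresholds $a,b,c,e$, from left to right. As $H\to\infty$, the distortions of the partitions tend to the following values.

| thresholds | $abce$ | $abc$ | $ace$ | $abe,\ bce$ | $ac$ | $ab,\ bc$ | $be$ | $ae,\ ce$ |
|---|---|---|---|---|---|---|---|---|
| distortion | 0 | 1 | 2 | 4 | 3 | 5 | 8 | 20 |

In the limit $\bar D(5,3)=3$, and the choice $Q_1=ac$, $Q_2=be$ gives $\bar D(3,3)\le17$. For $(4,3)$ there are three cases.

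- If $Q_1=abc$, the cost is at least $3+8$ when $Q_2$ uses $e$, and at least $3+3+9$ otherwise.
- If $Q_1=ace$, it is at least $6+5$ when $Q_2$ uses $b$, and at least $6+3+18$ otherwise.
- The other choices of $Q_1$ cost at least $12$.

Thus $\bar D(4,3)\ge11$ in the limit. The strict inequality $22>17+3$ persists for large finite $H$. □

## III. Path Representation

We first study periodic quantizers for the uniform density on the line. We call the central codecells *cells*, the codecells of $Q_1$ *rows*, and those of $Q_2$ *columns*. Rows and columns are also called *nodes*. Two nodes are *neighbors* if they share a cell.

Reading the thresholds from left to right, and writing $k$ for a threshold of $Q_k$, gives a word in the letters 1 and 2. We encode it by a *path*, which is a function $S:\mathbf Z\to\mathbf Z$ with increments 0 or 1. Cell $t$ lies in row $t-S(t)$ and column $S(t)$. The letter preceding cell $t$ is 2 if $S(t)>S(t-1)$, and 1 otherwise.

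For positive integers $K_1,K_2$ and $m=K_1+K_2$, the path has *period* $(K_1,K_2)$ if $S(t+m)=S(t)+K_2$. Its *translates* are the paths $S(\cdot+n)-c$ with $n,c\in\mathbf Z$.

Give the cells $m$-periodic lengths $g_t\ge0$, and let $L_v$ be the total length of node $v$. An interval of length $\ell$ has distortion $\ell^{r+1}/(2^r(r+1))$. The distortion per period is therefore proportional to

$$E(g)=\omega_1\sum_{\text{rows}}L_v^{r+1}+\omega_2\sum_{\text{columns}}L_v^{r+1}+\omega_0\sum_t g_t^{r+1},$$

where all sums are over one period. Define

$$\Psi(S)=\Big(\min_{\sum g_t=1}E(g)\Big)^{-1/r}=\max_{g\ge0}J(g),\qquad J(g)=\frac{(r+1)\sum_tg_t-E(g)}{r}.\tag{1}$$

The two expressions agree by optimizing the scale of $g$. Since $J$ is strictly concave, it has a unique maximizer. We call it the *optimal lengths* of $S$, and its sum is $\Psi(S)$. By uniqueness, replacing the period by its $n$-th multiple multiplies $\Psi(S)$ by $n$.

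Let $\psi(K_1,K_2)$ be the maximum of $\Psi(S)$ over all paths of period $(K_1,K_2)$. Jensen's inequality, and the choice of uniform side quantizers, give

$$\omega_1K_1^{-r}+\omega_2K_2^{-r}\le\psi(K_1,K_2)^{-r}\le(\omega_1+\omega_0)K_1^{-r}+\omega_2K_2^{-r}.\tag{2}$$

The following proposition is proved in Appendix A.

**Proposition 2.** Let $\xi=K_2/(K_1+K_2)$. For all positive weights and all $r\ge1$, the paths of period $(K_1,K_2)$ that maximize $\Psi$ are exactly the translates of

$$S(t)=\lfloor\xi t\rfloor .$$

All their optimal lengths are positive.

One period of this path spells a Christoffel word [4], or a power of one. The ratios $K_2/K_1=1,\ 2,\ 3/2$ give the words $12$, $122$ and $12122$. Thus $\psi(K_1,K_2)$ is the value of a single explicit concave program.

There is also a useful closed form. For $k=1,2$ put

$$b_k=(\omega_k+\omega_0)^{-1/r},\qquad a_k=(\omega_k+2^{-r}\omega_0)^{-1/r}-b_k.$$

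Then

$$\psi(K_1,K_2)^{-r}\ge\omega_1K_1^{-r}+(a_2K_1+b_2K_2)^{-r}\qquad\text{for }K_2\ge K_1,\tag{3}$$

with equality when $K_1$ divides $K_2$.

To see this, note that the optimal word does not contain $11$. So $K_1$ columns have two cells and $K_2-K_1$ have one. Together with its cells, a column of length $L$ costs at least $(\omega_2+2^{-r}\omega_0)L^{r+1}$ in the first case, and $(\omega_2+\omega_0)L^{r+1}$ in the second. Now apply Hölder's inequality separately to the rows and to the columns. When $K_1$ divides $K_2$, the lengths that give equality for the columns also make the rows equal.

## IV. Convexity and Corners

By Proposition 2, $\psi(nK_1,nK_2)=n\psi(K_1,K_2)$. Concatenating $n$ periods of the optimal design for a pair $x$ with $n$ periods of that for a pair $y$ alters only the nodes at two junctions. Hence $n\psi(x+y)\ge n\psi(x)+n\psi(y)-O(1)$, and $\psi$ is superadditive.

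We may therefore write

$$\psi(K_1,K_2)=(K_1+K_2)\,\varphi\Big(\frac{K_2}{K_1+K_2}\Big),\tag{4}$$

where $\varphi$ is concave on the rationals of $(0,1)$. By (2), $\varphi(\xi)$ lies between two positive multiples of $\min\{\xi,1-\xi\}$. It extends to a continuous concave function on $[0,1]$ that vanishes at both ends. Formula (4) then extends $\psi$ to real arguments. The extension is concave and nondecreasing in each argument, and $\psi^{-r}$ is convex.

Fractions $k/m<k'/m'$ are *Farey neighbors* if $k'm-km'=1$. The next result is proved in Appendix B.

**Proposition 3.**

i) At every rational $\xi\in(0,1)$ we have $\varphi'(\xi-)>\varphi'(\xi+)$. In particular, $\varphi$ is strictly concave.

ii) For every $\epsilon>0$ there are $C$ and $\theta<1$ such that all Farey neighbors $\xi=k/m<\xi'=k'/m'$ in $[\epsilon,1-\epsilon]$ satisfy

$$\varphi'(\xi+)-\varphi'(\xi'-)\le C\theta^{m+m'}.\tag{5}$$

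The constants depend only on $\epsilon$, $r$, and positive upper and lower bounds on the weights.

We use part ii) as follows. Call an open interval between consecutive fractions of denominator at most $n$ a *gap of order $n$*. Its endpoints are Farey neighbors with $m,m'\le n<m+m'$. There are at most $n^2$ gaps, and their lengths lie between $1/n^2$ and $1/n$. On a gap inside $[\epsilon,1-\epsilon]$, the slope of $\varphi$ varies by at most $C\theta^n$. In particular, $\varphi$ is differentiable at every irrational point.

## V. Optimal Quantizers at High Resolution

From now on the source has a continuous, strictly positive density $f$ on a compact interval. Put

$$C_f=\frac1{2^r(r+1)}\Big(\int f^{1/(r+1)}\Big)^{r+1}.$$

**Proposition 4.**

i) As $\min\{K_1,K_2\}\to\infty$,

$$\bar D(K_1,K_2)=(1+o(1))\,C_f\,\psi(K_1,K_2)^{-r}.\tag{6}$$

This value is attained by companding the design of Proposition 2.

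ii) Suppose also that $K_2/(K_1+K_2)\to\xi\in(0,1)$. Take any sequence of convex $(K_1,K_2)$-level 2DSQ's with $\bar D(\mathbf Q)=(1+o(1))\bar D(K_1,K_2)$. For each fixed $n$, all but $o(K_1+K_2)$ of the runs of $n$ consecutive thresholds contain $\lfloor n\xi\rfloor$ or $\lceil n\xi\rceil$ thresholds of $Q_2$.

Coinciding thresholds may be ordered arbitrarily in part ii). The proof is in Appendix C. For $K_1=K_2$ and $\omega_1=\omega_2$, formulas (3) and (6) reduce to [7, Eq. (46)].

## VI. The Lagrangian Multipliers

For balanced descriptions, the high-resolution relation between the multiplier and the number of codecells is a power law [7]. With two multipliers the relation is singular.

**Proposition 5.** There is a continuous nondecreasing function $\xi^*$ from $(0,\infty)$ onto $(0,1)$, independent of $f$, with the following properties.

i) Let $(K_1,K_2)$ minimize $\bar D(K_1,K_2)+\lambda_1K_1+\lambda_2K_2$. If $\lambda_1,\lambda_2\downarrow0$ with $\lambda_1/\lambda_2=\lambda$, then $K_2/(K_1+K_2)\to\xi^*(\lambda)$.

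ii) Every rational in $(0,1)$ is the value of $\xi^*$ on an interval of positive length.

iii) The set of $\lambda$ for which $\xi^*(\lambda)$ is irrational has Hausdorff dimension zero.

**Proof.** The minimum tends to zero, which forces $K_1,K_2\to\infty$. Write $m=K_1+K_2$ and $\xi=K_2/m$. By (6) the objective is asymptotic to

$$C_f\,(m\varphi(\xi))^{-r}+\lambda_2m\,(\lambda(1-\xi)+\xi).$$

Minimizing over $m$ leaves the problem of maximizing $\varphi(\xi)/(\lambda(1-\xi)+\xi)$. By strict concavity this has a unique solution $\xi^*(\lambda)\in(0,1)$. This proves i).

For a support line of $\varphi$, let $A$ and $B$ be its values at 0 and 1. Then $\xi^*(\lambda)=\xi$ exactly when some support line at $\xi$ has $A/B=\lambda$. Strict concavity makes $A$ and $B$ positive when $0<\xi<1$.

Any two support lines meet over $[0,1]$. So when the slope decreases by $s$, the value $A$ increases and $B$ decreases, each by at most $s$. It follows that $\xi^*$ is nondecreasing and onto, hence continuous. A corner of $\varphi$ gives a nondegenerate interval of ratios $A/B$, which proves ii).

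For $\xi\in[\epsilon,1-\epsilon]$, both $A$ and $B$ are bounded and bounded away from zero. By (5), the preimage of a gap of order $n$ in this range has length $O(\theta^n)$. Thus the set of $\lambda$ with irrational $\xi^*(\lambda)\in[2\epsilon,1-2\epsilon]$ is covered, for every large $n$, by $n^2$ intervals of length $O(\theta^n)$. This proves iii). □

## VII. Rate Allocation

Suppose that the total rate $\log_2K_1+\log_2K_2$ is limited and that we may choose how to divide it. Define

$$V(\xi)=\frac{\varphi(\xi)}{\sqrt{\xi(1-\xi)}},$$

so that $\psi(K_1,K_2)=\sqrt{K_1K_2}\,V(\xi)$. Let $(K_1,K_2)$ minimize $\bar D$ subject to $K_1K_2\le B$. By (6), every limit point of $K_2/(K_1+K_2)$ as $B\to\infty$ maximizes $V$. In this problem irrational ratios do not occur at all.

**Proposition 6.** Fix $r\ge1$.

i) For all positive weights, every maximizer of $V$ is rational. Over any compact set of positive weights, only finitely many maximizers occur.

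ii) Outside a relatively closed set of weights of Lebesgue measure zero, the maximizer is unique and locally constant.

**Proof.** Fix a compact set of weights. By (2) there is $\epsilon>0$ such that $V^*=\max V\ge\epsilon$ and all maximizers lie in $[2\epsilon,1-2\epsilon]$.

Suppose that a maximizer $\xi_0$ lies in a gap of order $n\ge1/\epsilon$. The function $V^*\sqrt{x(1-x)}$ touches $\varphi$ from above at $\xi_0$, and its second derivative is at most $-2V^*$. If $s$ is its slope at $\xi_0$, then

$$\varphi(x)\le\varphi(\xi_0)+s(x-\xi_0)-V^*(x-\xi_0)^2.$$

In particular, $s$ is the slope of a support line of $\varphi$ at $\xi_0$. By (5), for $x$ in the closure of the gap,

$$\varphi(x)\ge\varphi(\xi_0)+s(x-\xi_0)-C\theta^n|x-\xi_0|.$$

One endpoint of the gap is at distance at least $1/(2n^2)$ from $\xi_0$. Hence $\epsilon\le2Cn^2\theta^n$. This is false for some $n$ depending only on $r$ and the compact set. Every maximizer therefore has denominator at most this $n$, which proves i).

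For fixed rational $\xi$, the optimal lengths are positive. They solve the analytic system $\nabla J=0$, whose Jacobian is negative definite. So $V(\xi)$ is a real analytic function of the weights.

By (2), this function tends to $\sqrt{(1-\xi)/\xi}$ when $\omega_1=1$ and $\omega_0,\omega_2\to0$. Different values of $\xi$ thus give different analytic functions, which can agree only on a closed null set. Locally there are finitely many candidates by i), and ii) follows. □

No bound on the denominators holds for all weights at once. Indeed, by (2), the optimal ratio $K_2/K_1$ approaches $(\omega_2/\omega_1)^{1/(2r)}$ as $\omega_0\to0$.

**Corollary.** Let $r=2$. If $27\omega_1a_2^2>1$ and $27\omega_2a_1^2>1$, then $1/2$ is the unique maximizer of $V$.

**Proof.** Take $K_1K_2=1$ and $x=K_2/K_1\ge1$. Inequality (3) reads

$$\psi^{-2}\ge\omega_1x+\frac{x}{(a_2+b_2x)^2},$$

with equality at $x=1$. The derivative of the right side is

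$$\omega_1+\frac{a_2-b_2x}{(a_2+b_2x)^3}\ge\omega_1-\frac1{27a_2^2}>0.$$

The case $x\le1$ is symmetric. □

For example, let the channels be independent. Suppose that channel 2 has loss rate $0.2$ and channel 1 has any loss rate $e\in[0.13,0.29]$. After scaling, $\omega_0=1$, $\omega_1=1/4$ and $\omega_2=e/(1-e)>0.149$. Here $a_1>0.519$ and $a_2>0.389$, so both conditions hold. Equal rates are asymptotically optimal over this whole range of unequal channels.

## VIII. Conclusion

For unbalanced 2DSQ's with convex codecells, the minimum distortion need not be convex in the numbers of codecells. At high resolution, for continuous positive densities on a compact interval, alternation of thresholds is replaced by a Christoffel pattern and convexity is recovered. The limiting function has a corner at every rational ratio and is exponentially close to linear between Farey neighbors. This makes the Lagrangian solution a complete devil's staircase, and forces the optimal limiting ratio under a total rate constraint to be rational. We have not determined whether locking persists when nonconvex codecells are allowed.

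## Appendix A. Proof of Proposition 2

We work with the dual of (1). Give each node $v$ a real *price* $\pi_v$, and write $p_t$ and $q_t$ for the prices of the row and the column of cell $t$. Let $x_+=\max\{x,0\}$ and $h_k(x)=\omega_k^{-1/r}x_+^{1+1/r}$. The *cost* of a priced path, per period, is

$$\Phi=\sum_{\text{rows}}h_1(\pi_v)+\sum_{\text{columns}}h_2(\pi_v)+\sum_th_0(1-p_t-q_t).$$

Prices determine cell lengths through

$$\omega_0g_t^r=(1-p_t-q_t)_+.\tag{7}$$

Let $\omega_v$ be $\omega_1$ for a row and $\omega_2$ for a column. The derivative of the cost with respect to $\pi_v$ vanishes exactly when

$$\sum_{t\in v}g_t=\big((\pi_v)_+/\omega_v\big)^{1/r}.\tag{8}$$

In that case we say that $v$ is *in equilibrium*.

**Lemma 1.** $\Psi(S)$ is the minimum of $\Phi$ over periodic prices. It is attained at the *optimal prices* $\pi_v=\omega_vL_v^r$, computed from the optimal lengths. These prices lie in $[0,1]$, and together with the optimal lengths they satisfy (7) and (8).

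**Proof.** For any lengths and prices,

$$\sum_tg_t=\sum_v\pi_vL_v+\sum_t(1-p_t-q_t)g_t.$$

For $\ell\ge0$, Young's inequality gives $(r+1)x\ell-\omega_k\ell^{r+1}\le rh_k(x)$, with equality when $\omega_k\ell^r=x_+$. Summing gives $J\le\Phi$.

With $\pi_v=\omega_vL_v^r$, the Kuhn–Tucker conditions for maximizing $J$ are exactly (7). So equality holds in every term, and (8) holds as well. A node of positive price contains a cell of positive length, so its price is below 1 by (7). □

**Lemma 2.** For each $R$ there is $\eta>0$ with the following property. Suppose that the nodes through cells $t-1,t,t+1$ have at most $R$ cells each, and that the optimal length $g_t$ is less than $\eta$. Then $J$ can be increased by $\eta$ by changing only $S(t)$, $g_t$ and their periodic copies. The constant $\eta$ depends only on $R$, $r$, and positive upper and lower bounds on the weights.

**Proof.** Let $s\in\{t-1,t,t+1\}$. By (7), every cell in the row of $s$ satisfies $\omega_0g^r\le1-p_s$. Hence $p_s\le\omega_1R^r(1-p_s)/\omega_0$, which bounds $1-p_s$ away from zero. If $L$ is the length of the column of $s$, then also

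$$1-p_s\le q_s+\omega_0g_s^r\le(\omega_2+\omega_0)L^r.$$

The same argument applies with rows and columns interchanged. So all nodes through the three cells have length at least a constant $\ell>0$.

Suppose that $g_t<\ell/2$. Then cell $t$ is not a whole node, so the letters on its two sides differ. Among any three consecutive letters two are equal, so each of $\{t-1,t\}$ and $\{t,t+1\}$ contains a whole node. Hence $g_{t\pm1}\ge\ell/2$.

By symmetry, assume that the letters around $t$ are $1,2$. Then $q_t=q_{t-1}$ and $p_t=p_{t+1}$, and (7) gives

$$1-p_{t-1}-q_{t+1}=\omega_0g_{t-1}^r+\omega_0g_{t+1}^r-(1-p_t-q_t)\ge\omega_0(\ell/2)^r.\tag{9}$$

Set $g_t$ to zero. This changes $J$ and its first derivatives by $O(g_t)$. Next interchange the two letters, which leaves $J$ unchanged and moves cell $t$ into the row of $t-1$ and the column of $t+1$.

By (9), the derivative of $J$ with respect to the length of the moved cell is at least $\omega_0(\ell/2)^r-O(g_t)$. The second derivative is bounded on bounded sets. Giving this cell a suitable fixed length therefore yields a net gain of at least $c-O(g_t)$, with $c>0$ constant. It remains to take $\eta$ small. □

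A *contact* of two paths is a maximal interval of cells on which they agree. The *nodes of the contact* are the rows and columns through its cells. Suppose that a finite contact has inner word $z$, possibly empty. We say that a path *reads* $xzy$ there if it enters by the letter $x$ and leaves by the letter $y$.

**Lemma 3.** Let two priced paths $T,T'$ read $2z1$ and $1z2$, respectively, at a contact. Exchange their parts to the right of the contact, so that the new paths read $2z2$ and $1z1$. Let all nodes other than those of the contact keep their prices.

i) The nodes of the contact can be priced so that the total cost does not increase.

ii) Suppose that the contact has at most $R$ cells, and that its nodes have at most $R$ cells in both paths. Suppose that these nodes and their neighbors have prices in $[0,1]$. Finally, suppose that in $T$ the nodes of the contact are in equilibrium and all their cells have length at least $\eta>0$. Then the total cost can be reduced by a constant $\kappa>0$ that depends only on $R,\eta,r$ and the weights.

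**Proof.** Only finitely many terms of the cost are affected. Let $P$ and $P'$ be the new paths reading $2z2$ and $1z1$. Each node of the contact has two old prices, one in $T$ and one in $T'$. In $P$, give each row the larger and each column the smaller of the two. In $P'$ do the opposite. The total cost of the nodes is unchanged.

Consider a cell of the contact, with old prices $(p,q)$ and $(p',q')$. The two new arguments of $h_0$ are

$$1-\max\{p,p'\}-\min\{q,q'\}\quad\text{and}\quad1-\min\{p,p'\}-\max\{q,q'\}.$$

They have the same sum as the old arguments and lie between them. By convexity of $h_0$, the cost does not increase.

The path $P$ enters and leaves the contact by the letter 2. So a cell of $P$ outside the contact may lie in a row of the contact, but not in one of its columns. The price of that row has not decreased, and $h_0$ is nondecreasing, so the cost of the cell has not increased. The same holds for $P'$, with columns in place of rows. This proves i).

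For ii) we first show that some strict reduction is possible. Suppose not. Then every inequality above is an equality, and in $P$ all nodes of the contact are in equilibrium.

Call a node of the contact *fixed* if it has the same price in $P$ and in $T$. By (8), a fixed node has the same total length in both paths. The cell of $T$ just before the contact lies in the first row, has positive length, and keeps its cost. So the first row is fixed.

Let $v$ be a fixed row. Every cell of $v$ in $T$ is also a cell of $v$ in $P$. It is at least as long there, because column prices have not increased. The totals agree, so none of these lengths has changed. They are positive, so every column of the contact that neighbors $v$ is fixed.

Let $v$ be a fixed column. Every cell of $v$ in $P$ lies in the contact. It is at most as long as in $T$, because row prices have not decreased. The totals agree, so none of these lengths has changed and $v$ has no further cell in $T$. Hence every row of the contact that neighbors $v$ is fixed. Moreover, $v$ is not the last column, since $T$ leaves by the letter 1 and so has a further cell in that column.

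The nodes of the contact are connected, so all of them are fixed. This includes the last column, a contradiction.

For uniformity, note that there are finitely many local shapes for a given $R$. For each shape, the old prices allowed by the hypotheses form a compact set. The best reduction is a supremum of continuous functions of these prices, so it is lower semicontinuous. Being positive, it has a positive lower bound. □

A contact of $S$ and $S'$ is a *crossing* if $S-S'$ has opposite signs on its two sides. Since $S-S'$ changes by at most one at each step, every change of sign passes through a crossing.

**Lemma 4.** Let $S\ne S'$ have the same period, and put $T=\min\{S,S'\}$ and $T'=\max\{S,S'\}$. Suppose that the optimal prices of $T,T'$ satisfy the hypotheses of Lemma 3 ii) at $\nu\ge0$ crossings of $S,S'$ per period. Then

$$\Psi(S)+\Psi(S')\le\Psi(T)+\Psi(T')-\frac{\kappa\nu}{R+1}.$$

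**Proof.** The paths $T,T'$ have the same contacts as $S,S'$, and read $2z1$ and $1z2$ at each of them. Exchanging at all crossings turns $T,T'$ into $S,S'$.

Multiply the period by a large multiple of $R+1$, so that exchanges at the periodic copies of one contact involve disjoint terms of the cost. Select every $(R+1)$-th crossing among those satisfying the hypotheses. Selected crossings are separated by more than $2R$ cells, so no cell lies in nodes of two of them. Lemma 3 ii) can therefore be applied at all of them independently.

Then apply Lemma 3 i), which allows arbitrary prices, at the remaining crossings, one periodic class at a time. This produces periodic prices on $S$ and $S'$. Lemma 1 gives the inequality for the enlarged period, and we divide by the multiplier. □

**Proof of Proposition 2.** A node has at most $m=K_1+K_2$ cells. By Lemma 2 with $R=m$, every maximizing path has positive optimal lengths.

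Let $S$ be a maximizer, and suppose that it crosses a translate $S'$. By Lemma 4 with $\nu=0$, the paths $T$ and $T'$ are maximizers too. Their optimal lengths are positive, so Lemma 4 applies with $\nu>0$. This contradicts maximality.

Hence $S(t+n)-S(t)-c$ never changes sign, for any integers $n,c$. For fixed $n$, the differences $S(t+n)-S(t)$ thus take one value or two consecutive values. Their mean over a period is $n\xi$, so

$$|S(t+n)-S(t)-n\xi|<1.$$

With $\sigma=\max_t(S(t)-\xi t)$, this gives $S(t)=\lfloor\xi t+\sigma\rfloor$. For rational $\xi$, every such path is a translate of $\lfloor\xi t\rfloor$. Finally, a maximizer exists, and all translates have the same value. □

## Appendix B. Proof of Proposition 3

We need a version of the standard factorization of Christoffel words [4].

**Lemma 5.** Let $k/m\in(0,1)$ be in lowest terms. Let $N,N'>0$ satisfy $kN\equiv1$ and $kN'\equiv-1\pmod m$, and put

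$$\xi_-=\frac km-\frac1{mN},\qquad\xi_+=\frac km+\frac1{mN'}.$$

The first $N$ letters of $\lfloor kt/m\rfloor$ after $t=0$ form the period of $\lfloor\xi_-t+1/m\rfloor$ on $[0,N]$. The next $N'$ letters form the period of $\lfloor\xi_+t+1/m\rfloor$ on $[0,N']$.

**Proof.** Both $N\xi_-$ and $N'\xi_+$ are integers. Since $m\ge2$,

$$\Big\lfloor\frac{kt}m\Big\rfloor=\Big\lfloor\frac{kt+1-t/N}m\Big\rfloor\qquad(0\le t\le N),$$

$$\Big\lfloor\frac{k(N+t)}m\Big\rfloor-\Big\lfloor\frac{kN}m\Big\rfloor=\Big\lfloor\frac{kt+1}m\Big\rfloor=\Big\lfloor\frac{kt+1+t/N'}m\Big\rfloor\qquad(0\le t\le N').\qquad\square$$

**Proof of part i).** Let $\xi=k/m$, and take large $N,N'$ as in Lemma 5. Then $m$ divides $N+N'$. Regard $N+N'$ letters of $T(t)=\lfloor kt/m\rfloor$, with the optimal prices, as a cycle. Its cost is $(N+N')\varphi(\xi)$.

Around position 0 the cycle looks like $T$ around 0. Around position $N$ it looks like the translate $T'(t)=\lfloor(kt+1)/m\rfloor$ around 0. These two paths satisfy $T\le T'$, agree at 0, and differ once in every $m$ steps. So 0 lies in a contact of $m-1$ cells, at which they read $2z1$ and $1z2$.

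Cut the cycle at positions 0 and $N$, and close each arc on itself. Locally this is the exchange of Lemma 3. The hypotheses of its part ii) hold by Lemma 1 and Proposition 2. By Lemma 5 and Proposition 2, the two new cycles are optimal paths for $\xi_-$ and $\xi_+$. Lemma 1 now gives

$$N\varphi(\xi_-)+N'\varphi(\xi_+)\le(N+N')\varphi(\xi)-\kappa,$$

where $\kappa>0$ does not depend on $N,N'$. Equivalently,

$$\frac{\varphi(\xi)-\varphi(\xi_-)}{\xi-\xi_-}-\frac{\varphi(\xi_+)-\varphi(\xi)}{\xi_+-\xi}\ge m\kappa.$$

Letting $N,N'\to\infty$ proves that there is a corner at $\xi$. A concave function with a dense set of corners is strictly concave. □

**Proof of part ii).** Below, $C$ and $\theta<1$ denote constants with the stated dependence, whose values may change. Let $\mu=(k+k')/(m+m')$ and

$$\Delta(\xi,\xi')=(m+m')\varphi(\mu)-m\varphi(\xi)-m'\varphi(\xi').$$

We first prove

$$\Delta(\xi,\xi')\le C\theta^{m+m'}.\tag{10}$$

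We may assume that $m+m'$ is large.

*Step 1: the two optimal designs nearly agree at some cell.* The paths $\lfloor\xi t\rfloor$ and $\lfloor\xi't\rfloor$ agree for $-m<t<m'$. Indeed, a disagreement would give a fraction in $(\xi,\xi']$ with denominator below $m'$, or one in $[\xi,\xi')$ with denominator below $m$. Let $t^*$ be a middle point of this range.

All nodes of both paths have at most $R=\lceil1/\epsilon\rceil+1$ cells. By Lemma 2 and Proposition 2, all optimal lengths are at least $\eta$. By (7) they are also bounded above.

Let $\delta$ denote the difference between corresponding quantities in the two optimal designs, and put

$$e(s)=\sum_{|t-t^*|\le s}(\delta g_t)^2.$$

Take $s\ge R$ such that the paths agree within distance $s+R$ of $t^*$. By (7),

$$\delta p_t+\delta q_t+\omega_0\,\delta(g_t^r)=0.$$

Multiply by $\delta g_t$, sum over $|t-t^*|\le s$, and group the price terms by nodes.

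- The last term contributes at least $\omega_0r\eta^{r-1}e(s)$.
- A node contained in the range of summation contributes $\delta\pi_v\,\delta L_v\ge0$.
- Any other node that meets the range contains one of its endpoints. Since $|\delta\pi_v|\le C\sum_{t\in v}|\delta g_t|$, its contribution is at most $C\sum_{t\in v}(\delta g_t)^2$ in absolute value.

Consequently

$$e(s-R)\le e(s)\le C\big(e(s+R)-e(s-R)\big),$$

and so $e(s-R)\le\frac C{1+C}\,e(s+R)$. This is the hole-filling device of Widman [17]. Iterating, and using $e\le C(m+m')$, we get $e(R)\le C\theta^{m+m'}$. Hence

$$|\delta p_{t^*}|+|\delta q_{t^*}|\le C\theta^{m+m'}.\tag{11}$$

*Step 2: gluing.* Let $X,X'$ be the periods of the two words starting at 0, and let $Y,Y'$ be their periods starting at $t^*$. Apply Lemma 5 to $\mu$, with $N=m$ and $N'=m'$. The intercept $1/(m+m')$ does not alter either path, so $XX'$ is a period of $\lfloor\mu t\rfloor$.

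Let $y$ be the common word between 0 and $t^*$. If $t^*\ge0$, then $Xy=yY$ and $X'y=yY'$, so $XX'y=yYY'$. If $t^*<0$, then similarly $yXX'=YY'y$. In both cases $YY'$ is a cyclic shift of $XX'$, and so it is optimal for $\mu$.

Every letter opens a node. Price the cycle $YY'$ by giving each node the price that its opening letter had in the original design. The total cost of the nodes is preserved.

A cell also keeps its cost, unless it follows a letter in the initial run of equal letters of $Y$ or $Y'$. There are at most $2R$ such cells. For each of them, one price changes by $\pm\delta p_{t^*}$ or $\pm\delta q_{t^*}$. Since $h_0$ is Lipschitz on $[-1,1]$, Lemma 1 and (11) give (10).

*Step 3: summation.* The slope of the chord of $\varphi$ over $[\xi,\mu]$ exceeds the slope $s_0$ of the chord over $[\xi,\xi']$ by $m\Delta(\xi,\xi')$. The fractions $\xi,\mu$ are again Farey neighbors, and repeated mediants converge to $\xi$. Therefore

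$$\varphi'(\xi+)-s_0\le Cm\sum_{n\ge1}\theta^{nm+m'}\le\frac{Cm\,\theta^{m+m'}}{1-\theta}.$$

The same argument bounds $s_0-\varphi'(\xi'-)$, with the roles of $m$ and $m'$ interchanged. Adding the two bounds and increasing $\theta$ gives (5). □

## Appendix C. Proof of Proposition 4

**Proof of part i).** Let $K=\min\{K_1,K_2\}$. By (2), $\psi(K_1,K_2)\to\infty$.

For the upper bound we use Bennett's companding argument [3]. Scale the optimal periodic design for $(K_1-1,K_2-1)$ to period 1, and restrict it to $[0,1]$. Cutting does not increase $E$. By Lemma 1, all codecells have length $O(1/\psi)$.

Pull the thresholds back by the map of the support onto $[0,1]$ whose derivative is proportional to $f^{1/(r+1)}$. By uniform continuity and positivity of $f$, a codecell of length $\ell$ becomes one of distortion $(1+o(1))C_f\ell^{r+1}$, uniformly. Finally,

$$\psi(K_1-1,K_2-1)\ge(1-1/K)\,\psi(K_1,K_2),$$

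which gives the upper bound.

For the lower bound, take any $\mathbf Q$. Its word, followed by $12$ and repeated, defines a path $S_{\mathbf Q}$ of period $(K_1,K_2)$. Divide the support into $\nu$ intervals of equal length $d$, and split all codecells at their endpoints. This does not increase the distortion.

Let $f_s$ be the minimum of $f$ on interval $s$. Write the value of $E$ for that interval as $d^{r+1}\psi_s^{-r}$. Hölder's inequality gives

$$2^r(r+1)\bar D(\mathbf Q)\ge\sum_sf_sd^{r+1}\psi_s^{-r}\ge\Big(\sum_sf_s^{1/(r+1)}d\Big)^{r+1}\Big(\sum_s\psi_s\Big)^{-r}.$$

In each piece, keep the word and maximize $J$ over the lengths. Rescaling alone achieves the value $\psi_s$. At the maximum, all lengths are at most $\max_k\omega_k^{-1/r}$, by the Kuhn–Tucker conditions.

Now rejoin the split codecells, and put an empty cell between the two appended letters. This gives lengths for $S_{\mathbf Q}$, and changes the total of $J$ by at most a constant $C_\nu$ independent of $\mathbf Q$. Hence $\sum_s\psi_s\le\Psi(S_{\mathbf Q})+C_\nu$, and

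$$\bar D(\mathbf Q)\ge(1-\epsilon_\nu)\,C_f\,\big(\Psi(S_{\mathbf Q})+C_\nu\big)^{-r},\qquad\text{where }\epsilon_\nu\to0\text{ as }\nu\to\infty.\tag{12}$$

Use $\Psi(S_{\mathbf Q})\le\psi(K_1,K_2)$, let $K\to\infty$, and then let $\nu\to\infty$. □

**Proof of part ii).** Let $m=K_1+K_2$. Call a sequence of paths of period $(K_1,K_2)$ *nearly optimal* if $\Psi\ge\psi(K_1,K_2)-o(m)$. By (12) and part i), the paths $S=S_{\mathbf Q}$ are nearly optimal. Steps 1 and 2 apply to every nearly optimal sequence.

*Step 1: most blocks have slope close to $\xi$.* Divide a period into blocks of $R$ cells and one shorter remainder. Cutting the nodes at the ends of the blocks does not decrease $J$.

Consider a block with $k$ letters 2 among its inner letters. Closed up by $12$ and an empty cell, it is a periodic design of period $(R-k,k+1)$. It therefore contributes at most $(R+1)\varphi(\xi_b)$ to $J$, where $\xi_b=(k+1)/(R+1)$.

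It follows that the mean of $\varphi(\xi_b)$ over the blocks is at least $\varphi(\xi)-O(1/R)-o(1)$. The mean of $\xi_b$ is $\xi+O(1/R)+o(1)$.

Fix $\epsilon<\min\{\xi,1-\xi\}$, and call a block *atypical* if $|\xi_b-\xi|>\epsilon$. At such points strict concavity keeps $\varphi$ a fixed distance below a support line at $\xi$. So the proportion of atypical blocks is $O_\epsilon(1/R)+o(1)$.

*Step 2: few cells lie in large nodes, and few cells are short.* If a node has more than $3R$ cells, at least a third of them lie in blocks contained in the node. For large $R$ these blocks, apart from the remainder, are atypical. Hence the limiting upper proportion of cells in nodes with more than $3R$ cells tends to zero as $R\to\infty$.

Next fix $R$, and let $\eta$ be given by Lemma 2. Only $o(m)$ cells per period can satisfy the hypotheses of that lemma. Otherwise, along a subsequence, we could choose $\Omega(m)$ of them at mutual distances above $2R+2$. Improving each independently would give a value above $\psi(K_1,K_2)$.

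Together these two facts show that the limiting upper proportion of cells of optimal length below $\eta$ tends to zero as $\eta\to0$.

*Step 3: there are few short crossings.* Fix integers $n,c$ and let $S'=S(\cdot+n)-c$. By Lemma 4, both $T=\min\{S,S'\}$ and $T'=\max\{S,S'\}$ are nearly optimal. We claim that, for each fixed $R_0$, only $o(m)$ crossings of $S,S'$ per period have at most $R_0$ cells.

Suppose that there are at least $\gamma m$ of them along a subsequence, with $\gamma>0$. Distinct contacts share no node, since both paths would otherwise agree between them. Thus each cell of $T$ or $T'$ lies in nodes of at most two contacts.

By Step 2 applied to $T$ and $T'$, we can choose $R\ge R_0$ and $\eta>0$ so that eventually at least $\gamma m/2$ of these crossings satisfy the hypotheses of Lemma 3 ii). Lemma 4 then gives $2\Psi(S)\le2\psi(K_1,K_2)-\Omega(m)$, a contradiction.

*Step 4: conclusion.* Take $c=\lceil n\xi\rceil$, and use the blocks of Step 1 for $S$. By Step 3, the integer

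$$u(t)=S(t+n)-S(t)-c$$

changes sign in only $o(m)$ blocks. In a typical block its mean is at most $n\epsilon+O(n^2/R)$. If $u$ does not change sign in such a block, the proportion of cells there with $u(t)>0$ obeys the same bound.

Let $m\to\infty$, then $R\to\infty$, and then $\epsilon\to0$. We find that $S(t+n)-S(t)>\lceil n\xi\rceil$ for only $o(m)$ values of $t$ per period. The same argument with $c=\lfloor n\xi\rfloor$ and $-u$ bounds the differences from below. The two appended letters affect only $O(n)$ runs. □
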